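# Exploration Beats Vickrey: The Equilibrium Regret of Auction-Based Combinatorial Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A buyer with budget $B$ repeatedly hires $K$ of $N$ arms, knowing neither their rewards nor their costs. The AUCB mechanism of Gao et al. ranks the arms by upper confidence bound (UCB) per unit of bid and pays critical prices. We determine what AUCB earns when each arm chooses its bid to maximize its total payoff. Optimism moves the price from the first rejected bid to the last accepted one, so an arm can gain $\Theta(B)$ by lying. Nevertheless, in every correlated equilibrium with bids restricted to be at least costs, the regret against the Vickrey auction with known rewards is $O(\sqrt{B\ln B})$. If the $K$-th and $(K+1)$-th costs per unit of reward differ by a fixed $\Delta>0$ and the payment cap does not bind at Vickrey prices, the regret is negative and equals $-\Theta((\Delta B^2\ln B)^{1/3})$. On average over an explicit distribution of instances, AUCB in equilibrium therefore earns more than every truthful mechanism, even one that knows the rewards.**

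***Index Terms*—Combinatorial multi-armed bandits, strategic arms, correlated equilibrium, negative regret, Vickrey auction.**

## I. Introduction

A crowdsensing platform must learn how good its workers are while paying them from a fixed budget, and the workers name their own prices. Gao et al. [1] model this as an auction-based combinatorial multi-armed bandit problem. Their algorithm, AUCB, collects one bid from each arm. In every round it runs a $(K+1)$-th price auction in which UCB estimates [2] replace the unknown rewards. It is deterministic, pays as it goes, and never exceeds the budget.

The aim of this line of work is to learn efficiently from arms that act in their own interest. The analysis in [1] shows that truthful bidding is optimal in one round with the history held fixed. A bid, however, also determines how often each arm is sampled, and the samples determine later prices. The known deterministic mechanisms that are truthful over the whole horizon separate exploration from exploitation and lose order $B^{2/3}$ [3]–[5]. This leaves open how much the natural UCB auction earns once the arms take its learning into account.

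We answer this question for the unmodified algorithm. An arm that loses by a gap $g$ is still explored about $(\ln B)/g^2$ times, and these pulls are taken from the winners. To protect their business, the winners bid strictly below the price at which they would merely win. Their discount is worth more to the buyer than the exploration costs. Thus the scale $B^{2/3}$ appears again, this time as a gain.

Our contributions are the following.

- We show that AUCB asymptotically pays the last accepted bid. Hence it can be manipulated for a linear gain, and the logarithmic regret bound stated in [1] does not hold for $K\ge2$.
- We prove $O(\sqrt{B\ln B})$ regret against the known-reward Vickrey auction, for all $K$, all instances and all correlated equilibria. This order is attained.
- When the cap does not bind at Vickrey prices, we prove that every equilibrium beats that auction by $\Theta((\Delta B^2\ln B)^{1/3})\pm O(\sqrt{B\ln B})$, uniformly in $\Delta$.
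- We prove that no truthful mechanism matches this gain on average, even with known rewards.

Section II discusses earlier work, Section III defines the game, and Section IV recalls the algorithm. Section V contains the proofs, and Section VI concludes.

## II. Related Work

One line of research insists on truthfulness. For deterministic ex-post truthful mechanisms, the regret exponent is $2/3$ in advertising [3], [4] and in budgeted procurement [5]. Babaioff, Kleinberg and Slivkins [6] obtain square-root welfare regret with randomized payments of high variance, in a model without a budget. Chen, Feng and Zhao [7] observe that per-round critical payments do not imply truthfulness over time. Their mechanism has square-root welfare regret under truthful bids and, under a margin condition, deviation gains of $\widetilde O(T^{3/4})$ over $T$ rounds. Our bounds hold at the equilibrium bids themselves. Equilibrium is a weaker solution concept than dominant strategies, so there is no conflict with the lower bounds.

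A second line studies equilibria. Arms that withhold rewards or choose click rates are treated in [9], [10], and sellers that reprice against a Bayesian buyer in [11]. Without learning, correlated equilibria of the first-price auction earn at least the second price [12], and [13] gives a quantitative version. Our Lemma 4 follows the familiar method of adding up weighted deviation inequalities; see [14] for related cubic potentials. Sharp asymptotics for UCB pull counts, of the kind used in Lemma 1, are known for single plays [15].

The closest work is by Feng, Liaw and Zhou [8]. They found that the inflated index of the runner-up gives a single-slot UCB auction regret $-\Omega(T)$ when bidders are myopic and truthful. Lemma 2 sharpens their observation by identifying the limiting price for every $K$. Their non-myopic result concerns a different, explore-then-commit mechanism, presented with values elicited beforehand. We show that forward-looking bidders remove the linear gain of the UCB auction, and we find the order of what remains. We know of no earlier equilibrium analysis of these auctions.

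## III. Model & Problem

### A. Model

There are $N>K$ arms. Arm $i$ has cost $c_i\in[c_{min},c_{max}]$ per pull, where $0<c_{min}<c_{max}$. Its rewards are i.i.d. in $[0,1]$ with mean $r_i\ge r_{min}>0$, independently across arms. Each arm submits one bid $b_i$ at the start. The player then runs AUCB, which completes $\tau$ rounds. Let $\beta_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds, and let $P_i$ be its total payment.

Put $\theta_i=c_i/r_i$ and number the arms so that $\theta_1\le\dots\le\theta_N$. Write
$$\theta=\theta_{K+1},\qquad \Delta_i=\theta-\theta_i,\qquad \Delta=\Delta_K .$$
We call arms $1,\dots,K$ *efficient* and the others *outsiders*.

### B. Problem Formulation

***Definition 1:*** [*Bidding Game*] Arm $i$ chooses its bid from a finite grid in $[c_i,c_{max}]$ that contains both endpoints and has spacing at most $1/B$. Its payoff, divided by the budget, is
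$$U_i(b)=\mathbb E[P_i-c_i\beta_i(\tau)]/B .$$

The restriction $b_i\ge c_i$ is the procurement form of the usual no-overbidding assumption. The grid guarantees that equilibria exist.

***Definition 2:*** [*Correlated Equilibrium*] A distribution $\mu$ over bid vectors is a correlated equilibrium if
$$\mathbb E_\mu[U_i(b_i',b_{-i})-U_i(b)\mid b_i]\le0$$
for every arm $i$, every $b_i$ of positive probability, and every allowed $b_i'$.

This includes all pure and mixed Nash equilibria. It also includes every limiting empirical distribution of bids when the same arms face a sequence of fresh AUCB runs and use no-swap-regret learning. Such learning needs only an arm's own realized payoffs [16].

***Definition 3:*** [*Regret*] With known rewards and truthful bids, the Vickrey, or $(K+1)$-th price, auction pays each efficient arm $r_i\theta$ per pull. Ignoring the rounding of the last round, it earns $V=B/\theta$. The regret is $R(B)=V-r(B)$, where $r(B)$ is the expected total reward of AUCB with bids drawn from $\mu$.

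An instance is *regular* if the Vickrey prices respect the cap, that is, $r_i\theta\le c_{max}$ for $i\le K$. For outsiders this inequality always holds. Every instance with equal means is regular.

**TABLE I.** Major notations.

| Variable | Description |
|---|---|
| $L,\ w,\ D$ | $\ln B$, $\ \sqrt{L/B}$, and $(\Delta w^2)^{1/3}$ |
| $s_i,\ m_i$ | the *score* $b_i/r_i$ and the *margin* $s_i-\theta$ |
| $s,\ Y$ | the $K$-th smallest score, and $s-\theta$ |
| $g$ | the $(K+1)$-th smallest score minus $s$ |
| $g_i$ | $(s_i-s)_+$ |
| $\sigma_i$ | the $K$-th smallest score among arms other than $i$ |
| $X$ | $\max_{i\le K+1}m_i$ |
| $x_i,\ z_i$ | $\mathbb E[\beta_i(\tau)]/B$ and $\mathbb E[\tau-\beta_i(\tau)]/B$ |
| $\pi_i(s)$ | $\min\{r_is,c_{max}\}$ |
| $y_+,\ y_-$ | $\max\{y,0\}$ and $\max\{-y,0\}$ |

The parameters $N,K,c_{min},c_{max},r_{min}$ are fixed and $B$ is large. Unless stated otherwise, the positive constants $\kappa,C$ and the notations $\lesssim,\asymp,O(\cdot),o(\cdot)$ depend only on these parameters. They are uniform over instances and bids. All scores lie between two positive constants.

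## IV. Algorithm Design

### A. Basic Idea

We leave AUCB unchanged. The following heuristic for $K=1$ explains the result and is not used in the proofs.

Suppose the best arm has margin $-d$ and the runner-up has margin $m>0$. The runner-up's share of the rounds is proportional to $w^2/(d+m)^2$, and it is paid roughly its bid. Its profit is therefore proportional to $m/(d+m)^2$, which peaks at $m=d$. The best arm gives up about $d$ through its discount and $\Delta w^2/(d+m)^2$ through lost rounds. Balancing the two gives $d\asymp D$, so the player gains order $BD=(\Delta B^2\ln B)^{1/3}$.

### B. Detailed Algorithm

Let $\overline r_i(t)$ be the empirical mean of arm $i$ after $t$ rounds, and put
$$u_i(t)=\sqrt{\frac{(K+1)\ln t}{\beta_i(t)}},\qquad \widehat r_i(t)=\overline r_i(t)+u_i(t),\qquad I_i(t)=\frac{\widehat r_i(t)}{b_i}.$$

**Algorithm 1** (AUCB [1]). In round 1, pull every arm and pay each $c_{max}$. Then, at times $t=1,2,\dots$:

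1. Select the $K$ arms with the largest indices $I_i(t)$, breaking ties by a fixed rule. Let $\Lambda_t$ be the $(K+1)$-th largest index.
2. Set the price of each selected arm to $\min\{\widehat r_i(t)/\Lambda_t,\ c_{max}\}$, or to $c_{max}$ if $\Lambda_t=0$.
3. Stop if the prices add up to at least the remaining budget. Otherwise pull and pay the selected arms in round $t+1$.

Every price lies in $[b_i,c_{max}]$. Hence $U_i\ge(b_i-c_i)x_i\ge0$, the total payment is $B-O(1)$, and
$$T_-:=\frac{B}{2Kc_{max}}\le\tau\le T_+:=\frac{B}{Kc_{min}}.$$

## V. Performance Analysis

### A. Pulls and Payments for Fixed Bids

We draw each arm's reward sequence in advance. The selection rule ignores the budget, so we may let it run until $T_+$. Fix $K$ arms with the smallest scores and call them the *leaders*.

We use Hoeffding's inequality in its maximal form [18]: partial sums $S_k$ of independent $[0,1]$ variables satisfy $\mathbb P\{\max_{k\le n}|S_k-\mathbb ES_k|\ge y\}\le2e^{-2y^2/n}$.

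Call a time $t\ge2$ *good* if $|\overline r_i(t)-r_i|\le\frac78u_i(t)$ for all $i$, and call all other times *bad*. A union bound over arms and counts gives $\mathbb P\{t\text{ is bad}\}\le2N/t^2$. So the number $F$ of bad times has $\mathbb EF\lesssim1$. At good times,
$$r_i+u_i(t)/8\le\widehat r_i(t)\le r_i+2u_i(t).\tag{1}$$

The bonuses $u_i(t)$ at the first $n$ selections of an arm sum to $O(\sqrt{Ln})$. At every time, some selected arm has score at least $s$ and index at least $\Lambda_t$. Hence (1) gives
$$\sum_{\text{good }t\le T_+}(\Lambda_t-1/s)_+\lesssim wB.\tag{2}$$

We also need a finer event. Let $H$ be the event that, for every arm $i$ and every $n\le T_+$, the mean of its first $n$ rewards is within $L^{1/4}/\sqrt n$ of $r_i$. The maximal inequality on dyadic blocks gives $\mathbb P(H)=1-O(Le^{-\sqrt L})=1-o(1)$. Put $a=\sqrt{(K+1)L}$, $\epsilon=3L^{-1/4}$ and $t_1=\lceil B^{1-\epsilon}\rceil=o(B)$. On $H$,
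$$\frac{(1-\epsilon)a}{\sqrt{\beta_i(t)}}\le\widehat r_i(t)-r_i\le\frac{(1+\epsilon)a}{\sqrt{\beta_i(t)}},\tag{3}$$
where the right inequality holds for all $t\le T_+$ and the left one for $t_1\le t\le T_+$.

***Lemma 1:*** For every bid vector and every arm $i$:

(a) $x_i\asymp w^2/(w+g_i)^2$.

(b) If $s_i<\sigma_i$, then $z_i\lesssim w^2/(\sigma_i-s_i)^2$.

(c) For each $\rho>0$ there is $M_\rho$ such that, for large $B$ and $g_i\ge M_\rho w$, we have $|x_i/\xi_i-1|\le\rho$, where $\xi_i=(K+1)w^2s^2/(r_ig_i)^2$.

*Proof:* Suppose that at a good time arm $j$ is selected and an arm $k$ with $s_k<s_j$ is not. Then $I_j(t)\ge I_k(t)\ge1/s_k$, so by (1),
$$\widehat r_j(t)-r_j\ge r_j(s_j/s_k-1)\quad\text{and}\quad\beta_j(t)\lesssim L/(s_j-s_k)^2.\tag{4}$$

If $g_i>0$, each selection of $i$ leaves out a leader. Thus $\beta_i(\tau)\lesssim L/g_i^2+F$. Together with $\tau\le T_+$, this gives the upper bound in (a). On $H$, (3) and (4) give $\beta_i(\tau)\le(1+\epsilon)^2B\xi_i+1+F$. The complement of $H$ adds $o(L/g_i^2)+O(1)$ to the expectation. This proves the upper bound in (c).

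Whenever $i$ is left out, some selected arm $j$ has $s_j\ge\sigma_i$. Applying (4) to these arms proves (b).

For the lower bounds, assume $F\le T_-/8$, which has probability $1-o(1)$. By (2), for a suitable $C$ at least $T_-/5$ times in $[T_-/2,T_-)$ are good and have $\Lambda_t\le1/s+Cw$. If $i$ is selected at all of them, then $\beta_i(\tau)\ge T_-/5$. Otherwise, at one of them,
$$\widehat r_i(t)-r_i\le r_ig_i/s+O(w).$$
Combining this with (1) proves the lower bound in (a). Combining it with (3) proves the lower bound in (c), because $B\xi_i\le T_-/5$ when $M_\rho$ is large. ∎

The next lemma shows that the price is set by the $K$-th score.

***Lemma 2:*** For every bid vector, $\mathbb E|P_i-\pi_i(s)\beta_i(\tau)|\lesssim B(w+g^2/L)$. Consequently,
$$U_i=(\pi_i(s)-c_i)x_i+O(w+g^2/L),\qquad\sum_i\pi_i(s)x_i=1+O(w+g^2/L).\tag{5}$$
If $g_i>0$, then also
$$U_i\lesssim(b_i-c_i)w^2/g_i^2+w^2/g_i.\tag{6}$$

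*Proof:* We first show that, for $t\ge2$,
$$\mathbb E(1/s-\Lambda_t)_+\lesssim g^2/\ln t+t^{-2}.\tag{7}$$
Let $l$ be a non-leader with score $s+g$. Suppose $t$ is good and $\Lambda_t<1/s$. All leaders have index at least $1/s$, so $I_l(t)\le\Lambda_t$. By (1), $g>0$ and $u_l(t)\lesssim g$. Hence $n:=\beta_l(t)\ge n_0:=\kappa(\ln t)/g^2$. If $n_0\le2$, then (7) is trivial.

Otherwise, let $t'<t$ be the last time at which $l$ was selected. Then $t'\ge n-1\ge n_0-1$. Outside an event of probability $O(1/n_0)$, all times from $n_0-1$ onward are good. In that case $I_l(t')\ge1/s$, since a leader was left out at time $t'$. Between $t'$ and $t$, the empirical mean of $l$ fell by at most $1/n$, and $u_l(t')\le(1+1/n)u_l(t)$. Thus $\Lambda_t\ge I_l(t)\ge1/s-O(1/n_0)$, which proves (7).

At good times $\Lambda_t\gtrsim1$, so the price of a selected arm differs from $\pi_i(s)$ by $O(u_i(t)+|\Lambda_t-1/s|)$. Summing over time with (2) and (7) gives the first claim, and (5) follows.

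If $g_i>0$, at least $K+1$ arms have score at most $s_i$. So $\Lambda_t\ge1/s_i$ at good times, and the price is at most $b_i+O(u_i(t))$. Summing and using Jensen's inequality gives $U_i\le(b_i-c_i)x_i+O(w\sqrt{x_i}+1/B)$. Lemma 1(a) now gives (6). ∎

An arm that lowers its bid may change which other arms are hired, and hence how long the budget lasts. The next lemma controls this effect.

***Lemma 3:*** If arm $i$ lowers its bid, and primes denote the new quantities, then
$$x_i'-x_i\ge\kappa(z_i-z_i')_+-o(1).$$

*Proof:* Run both bid vectors on the same reward sequences and assume $H$. We first compare the runs at equal times. For every arm $k$, including $i$, put
$$J_k(n)=\frac{r_k}{b_k}+\frac{(1-\epsilon)a}{b_k\sqrt{n+t_1}},\qquad J_k'(y)=\frac{r_k}{b_k'}+\frac{(1+\epsilon)a}{b_k'\sqrt y},$$
and let $e_k(n,y)=(J_k(n)-J_k'(y))_+$.

Since $b_k'\le b_k$, positivity of $e_k(n,y)$ forces the second term of $J_k(n)$ to exceed that of $J_k'(y)$, and so $y>n+t_1$. When $(n+1,y+1)$ is replaced by $(n,y)$, these terms are multiplied by $\sqrt{1+1/(n+t_1)}$ and $\sqrt{1+1/y}$ respectively. It follows that $e_k(n+1,y+1)\le e_k(n,y)$.

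With $n=\beta_k(t)$ and $n'=\beta_k'(t)$, define $\Psi_k(t)=\sum_{1\le y<n'}e_k(n,y)$. Then $\Psi_k(t_1)=0$. In one step, $\Psi_k$ changes as follows:

- It does not increase if $k$ is selected in both runs or in neither.
- It increases by $e_k(n,n')$ if $k$ is selected only in the new run.
- It decreases by at least $e_k(n+1,n')$ if $k$ is selected only in the old run.

At a time $t\ge t_1$, pair each arm $k$ selected only in the new run with an arm $l$ selected only in the old run. Then $I_k-I_k'\le I_l-I_l'$. By (3), the increase of $\Psi_k$ is at most $(I_k-I_k')_+$. Now let $n,n'$ be the counts of $l$. If $I_l>I_l'$, then (3) gives $n'\gtrsim n$. Applying (3) again,
$$(I_l-I_l')_+\le e_l(n+1,n')+Ca\Big(\frac{\epsilon}{\sqrt n}+\frac1{\sqrt n}-\frac1{\sqrt{n+1+t_1}}\Big).$$
Each pair $(l,n)$ occurs at most once. Therefore
$$\sum_k\Psi_k(t)\lesssim a(\epsilon\sqrt B+\sqrt{t_1})=o(a\sqrt B).$$

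Suppose $k\ne i$ and $\beta_k'(t)\ge\beta_k(t)+2\rho B$ for a fixed $\rho>0$. Then $\Psi_k(t)$ has $\Omega(\rho B)$ terms of size $\Omega(\rho a/\sqrt B)$, a contradiction for large $B$. Hence $\beta_k'(t)\le\beta_k(t)+o(B)$ for all $k\ne i$ and $t\le T_+$. The total counts agree, so $\beta_i'(t)\ge\beta_i(t)-o(B)$.

We next account for the stopping times. By Lemma 2, Markov's inequality and $s'\le s$, with probability $1-o(1)$,
$$\sum_k\pi_k(s)\big(\beta_k'(\tau')-\beta_k(\tau)\big)\ge-o(B).\tag{8}$$
Let $d=\beta_i'(\tau')-\beta_i(\tau)$. If $\tau'\ge\tau$, then $d\ge-o(B)$.

If $\tau'<\tau$, the numbers $\beta_k(\tau)-\beta_k'(\tau')$ for $k\ne i$ are each at least $-o(B)$, and their sum is $K(\tau-\tau')+d$. Since $\pi_k(s)\asymp1$, (8) gives first $d\ge-o(B)$ and then $d\ge\kappa(\tau-\tau')-o(B)$.

In both cases, the number of rounds that $i$ misses falls by $\tau-\tau'+d\le Cd+o(B)$. Taking expectations proves the lemma. ∎

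### B. Equilibrium Bids

Fix a correlated equilibrium $\mu$. The central quantity is the expected discount
$$\delta=\mathbb E_\mu[Y_-].$$
Every allowed bid vector satisfies $X\ge0$, $X\ge Y+g$ and $Y\ge-\Delta$.

An arm *moves to margin $y$* by choosing its largest allowed bid not above $r_i(\theta+y)$. The rounding changes a score by $O(1/B)$. This is absorbed by all the estimates below, so we suppress it. A downward move to margin $y$ leaves $Y'\in[\min\{Y,y\},Y]$.

The first step shows that correlation cannot sustain high prices, and that the runner-up stays close to the winners.

***Lemma 4:*** $\mathbb E_\mu[Y_+^3]+w^2\,\mathbb E_\mu[X]\lesssim w^2(w+\delta)$.

*Proof:* We choose constants in this order: $A$ large, $\eta$ small, $p\ge2/\eta$ large, and $M$ large. Then we take $B$ large. Until Case 3 below, $\kappa$ and $C$ do not depend on these four constants, although $o(1)$ terms may. For $i\le K+1$, define
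$$m_0=\max\{\Delta/A^2,w\},\quad\phi(m)=m^2\max\{1,m/m_0\}^p,\quad\psi_i(m)=\frac m{m+\Delta_i/A}.$$
The function $\psi_i$ is nondecreasing and at most 1, and
$$m\le\psi_i(m)(\Delta_i+m)\le Am.\tag{9}$$
The middle expression is at least $Am/2$ when $\Delta_i\ge Am$.

Call arm $i\le K+1$ *active* if $m_i\ge Mw$. Let $U_i(y)$ be its payoff after moving to margin $y$. For an active arm, put
$$G_i=\phi(m_i)\psi_i(m_i)\Big[U_i\big((1-\eta)m_i\big)+\frac\eta{m_i}\int_0^{m_i}U_i(y)\,dy-(1+\eta)U_i\Big].$$
Let $G$ be the sum of these terms. The weights and deviations in $G_i$ depend only on $b_i$, so $\mathbb E_\mu G\le0$. It suffices to find constants $\kappa',C'$ such that every bid vector satisfies
$$G\ge\kappa'(Y_+^3+w^2X)-C'w^2(w+Y_-).\tag{10}$$

We use three estimates. First, suppose $Y\ge2Mw$ and $m_i\le2Y$. A move to $y\in[0,m_i]$ lowers $s$ by at most $m_i-y$ and keeps the gap at most $X$. By (5),
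$$U_i(y)-U_i\ge(\pi_i(s)-c_i)(x_i'-x_i)-C(m_i-y+w+X^2/L).$$
Moreover, $r_i(\Delta_i+\min\{Y,m_i\})\le\pi_i(s)-c_i\le\Delta_i+Y$. Lemma 3 and (9) therefore give
$$G_i\ge\phi(m_i)\Big[\kappa\min\{Y,m_i\}(z_i-z_i')_+-C\eta\,\psi_i(m_i)Y-\big(\tfrac CM+o(1)\big)X\Big],\tag{11}$$
where $z_i'$ refers to the move to $(1-\eta)m_i$.

Second, suppose $m_i-Y\ge m_i/(p+1)$. All payoffs are nonnegative. By (6), (9) and the monotonicity of $\phi(m)/m$, the only negative term of $G_i$ has size
$$(1+\eta)\phi(m_i)\psi_i(m_i)U_i\le CAp^2w^2\phi(X)/X.\tag{12}$$

Third, let $h\le K+1$ be an arm with $m_h=X$, and suppose it is active. After it moves to margin $y$, we have $g_h'\le(y-Y)_+$. By Lemma 1(a) and $U_h\ge(b_h-c_h)x_h$, the integral term of $G_h$ is at least
$$\kappa\,\frac{\eta\phi(X)}X\int_w^X\frac{\psi_h(y)(\Delta_h+y)\,w^2}{(w+(y-Y)_+)^2}\,dy.\tag{13}$$

In Cases 1 and 2, call an active arm *near* if $m_i\le(1+1/p)Y$ and *far* otherwise. Near arms satisfy (11) and have $\phi(m_i)\le C\phi(Y)$. Far arms satisfy (12).

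*Case 1: $Y\ge2Mw$ and $X\le(1+\eta/2)Y$.* Every round after the first leaves out one of the arms $1,\dots,K+1$. So one of them, say $j$, has $z_j\ge\kappa$. By Lemma 1(b) and $\sigma_j\ge s$,
$$m_j\ge Y-Cw\ge(1-1/p)Y.$$
Thus $j$ is active and $\phi(m_j)\ge\kappa\phi(Y)$. Since $(1-\eta)m_j\le(1-\eta/2)Y$, Lemma 1(b) also gives $z_j'\le C/(\eta M)^2$. Estimate (11) applies to $j$ because $m_j\le 2Y$, and yields $G_j\ge\kappa\phi(Y)Y$.

By (11) and (12), the other arms together lose at most
$$C\phi(Y)Y\big(\eta+1/M+o(1)+Ap^22^p/M^2\big).$$
So $G\ge\kappa\phi(Y)Y\ge\kappa Y^3$. As $Y^3\ge w^2X$, (10) holds.

*Case 2: $Y\ge2Mw$ and $X>(1+\eta/2)Y$.* Now $h$ is far. Put
$$\Gamma=\eta\phi(X)Y^2/X\ge\eta\phi(Y)X.$$
Restricting (13) to $[Y/2,Y]$ shows that the integral term of $G_h$ is at least $\kappa\Gamma$. It is at least $\kappa A\Gamma$ if $\Delta_h\ge AY$.

The losses in (12) and the last term of (11) total at most $C\Gamma(Ap^2/M^2+1/M+o(1))/\eta$. This is an arbitrarily small multiple of $\Gamma$. The only remaining loss is at most
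$$Z=C\eta\,\phi(Y)Y\max_{i\text{ near}}\psi_i(m_i)\le C\Gamma,$$
with $Z=0$ if no arm is near. There are three possibilities.

- If $Y\ge m_0$, then $Z\le C(Y/X)^p\Gamma\le C(1+\eta/2)^{-p}\Gamma$, which is small for large $p$.
- If $Y<m_0$ and $h\le K$, then $\Delta_h\ge\Delta>A^2Y$, and the gain $\kappa A\Gamma$ dominates $Z$.
- If $Y<m_0$ and $h=K+1$, every near arm is efficient and has $\psi_i(m_i)\le2AY/\Delta\le2/A$. So $Z\le C\Gamma/A$.

In all three, $G\ge\kappa\Gamma\ge\kappa\eta XY^2$, which implies (10).

*Case 3: $Y<2Mw$.* Constants may now depend on $A,\eta,p,M$. Put $y_0=Mw+Y_-$.

Active arms with $m_i>4Mw$ satisfy (12). For the other active arms, $\phi(m_i)\lesssim w^2$ and $\psi_i(m_i)\Delta_i\lesssim w$, while (5) gives $U_i\lesssim\Delta_i+w+g$. Also $g\le X+y_0$ and $X\le\phi(X)/X$, where we read $\phi(0)/0$ as 0. Hence the negative terms of $G$ total at most
$$C_1w^2\big(\phi(X)/X+y_0\big).$$
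If $X\ge y_0$, restricting (13) to $[y_0,X]$ gives a gain of at least
$$\kappa w^2\,\frac{\phi(X)}X\ln\frac X{y_0}.$$
So for a large constant $C_2$ and $X\ge C_2y_0$, we get $G\ge w^2X-C_1w^2y_0$.

If $X<C_2y_0$, then $X\lesssim w+\Delta\lesssim m_0$, so $\phi(X)/X\lesssim X\lesssim y_0$. Again $G\ge w^2X-Cw^2y_0$. Since $Y_+^3\lesssim w^3$, (10) follows. ∎

By Lemma 4, Jensen's inequality and $g\le X+Y_-$, for every fixed $\rho>0$,
$$\mathbb E_\mu[g]\lesssim w+\delta,\qquad\mathbb E_\mu[Y_+]\le C\big(w^2(w+\delta)\big)^{1/3}\le\rho\delta+C_\rho w.\tag{14}$$

The second step shows that the efficient arms give up few rounds. Define
$$\ell=\sum_{l>K}x_l,\qquad E=D+Y_++g/L,\qquad r^*=\sum_{i\le K}r_i .$$
Counting pulls gives $\sum_{i\le K}z_i=\ell-(N-K)/B$.

***Lemma 5:*** On a regular instance with $\Delta\ge w$, we have $\Delta\,\mathbb E_\mu[\ell]\lesssim\mathbb E_\mu[E]$.

*Proof:* Here $w\le D\le\Delta$ and $w^2/D^2=D/\Delta$. For each efficient arm $i$, consider the deviation that moves it to margin $-D$ if $m_i>-D$ and otherwise leaves it in place. Mark the resulting quantities by a superscript $(i)$. By Definition 2, it suffices to prove that every bid vector satisfies
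$$\sum_{i\le K}\frac{U_i^{(i)}-U_i}{\Delta_i}\ge\kappa\ell-CE/\Delta.\tag{15}$$

If $Y<-D$, the efficient arms are the leaders and none of them moves. Lemma 1(a) gives $\ell\lesssim D/\Delta$, so (15) holds.

Now let $Y\ge-D$. In the original vector and each deviated one, the $K$-th smallest margin lies in $[-D,Y]$ and the gap is at most $g+Y+D$. By (5) and regularity, all these vectors satisfy
$$U_i=r_i\Delta_ix_i+O(E)\quad(i\le K),\qquad\sum_kr_kx_k=1/\theta+O(E),\tag{16}$$
with $E$ evaluated at the original vector. So (15) reduces to
$$\sum_{i\le K}r_i\big(x_i^{(i)}-x_i\big)\ge\kappa\ell-CE/\Delta.\tag{17}$$

Since $\sigma_i\ge\theta$, Lemma 1(b) gives $z_i^{(i)}\lesssim D/\Delta$. By Lemma 3, the left side of (17) is at least $\kappa\ell-CD/\Delta-o(1)$. This proves (17) when $\ell\ge\ell_0$, for any fixed $\ell_0>0$.

Let $\rho=r_{min}/5$. By Lemma 1(a), we can choose $\ell_0$ so that $\ell<\ell_0$ forces $g_l\ge M_\rho w$ for every outsider $l$. Assume $\ell<\ell_0$. A downward move can only increase $g_l$ and decrease $\xi_l$, so Lemma 1(c) gives $x_l^{(i)}\le(1+r_{min}/2)x_l$.

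After round 1, each pull of an outsider replaces a pull of an efficient arm, whose mean is at least $r_{min}$. Hence
$$\begin{aligned}\sum_kr_kx_k^{(i)}&\le r^*\big(x_i^{(i)}+z_i^{(i)}\big)+\sum_{l>K}(r_l-r_{min})x_l^{(i)}+O(1/B)\\&\le r^*x_i^{(i)}+\sum_{l>K}r_lx_l-\frac{r_{min}}2\ell+O(D/\Delta).\end{aligned}$$
By (16), the left side equals $\sum_kr_kx_k+O(E)$. Therefore
$$r^*x_i^{(i)}\ge\sum_{k\le K}r_kx_k+\frac{r_{min}}2\ell-O(E/\Delta).$$
Averaging over $i\le K$ with weights $r_i/r^*$ gives (17). ∎

***Lemma 6:*** On a regular instance, $\delta+w\asymp D+w$.

*Proof:* If $\Delta<w$, both $\delta$ and $D$ are at most $w$. So assume $\Delta\ge w$.

One of the $K+1$ smallest scores belongs to an outsider, so $\ell\gtrsim w^2/(w+g)^2$ by Lemma 1(a). Jensen's inequality, (14) and Lemma 5 give
$$\frac{D^3}{(w+\delta)^2}\lesssim\Delta\,\mathbb E_\mu[\ell]\lesssim D+\delta.$$
Hence $w+\delta\gtrsim D$.

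For the converse, put $\tilde s=\theta-Y_-$. Regularity gives $\pi_k(s)=r_k\tilde s+O(Y_+)$ for all $k$. Also $\sum_kr_kx_k=r^*x_K+O(\ell)$. By (5), $x_K=1/(r^*\tilde s)+O(\ell+E)$. Since $0\le\tilde s-\theta_K\le\Delta$, (5) then gives
$$U_K=\frac{r_K}{r^*}\Big(1-\frac{\theta_K}{\theta-Y_-}\Big)+O(\Delta\ell+E).\tag{18}$$

Let arm $K$ move up to margin $-D$ whenever $m_K<-D$. This replaces $Y$ by $\max\{Y,-D\}$ and does not increase $Y_+$ or $g$. By Lemma 1(a), the new value of $\ell$ is $O(\ell+D/\Delta)$. By (18), arm $K$ gains at least
$$\kappa(Y_--D)_+-C(\Delta\ell+E).$$
Its expected gain is nonpositive, so Lemma 5 gives $\delta-D\le C\,\mathbb E_\mu[E]$. By (14) with $\rho$ small and $B$ large, the right side is at most $\delta/2+O(D)$. Hence $\delta\lesssim D$. ∎

### C. Tight Bounds on Regret

***Theorem 1:*** There are $\kappa,C,B_0>0$, depending only on $N,K,c_{min},c_{max},r_{min}$, such that the following hold for every $B\ge B_0$, every instance and every correlated equilibrium.

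(i) $R(B)\le C\sqrt{B\ln B}$.

(ii) If the instance is regular, then
$$\kappa(\Delta B^2\ln B)^{1/3}-C\sqrt{B\ln B}\ \le\ -R(B)\ \le\ C(\Delta B^2\ln B)^{1/3}+C\sqrt{B\ln B}.$$

(iii) If $\theta_1=\dots=\theta_{K+1}$ and $c_1+w\le c_{max}$, then $R(B)\ge\kappa\sqrt{B\ln B}$.

*Proof:* Each pull is decided before its reward is seen, so $r(B)=B\,\mathbb E_\mu[\sum_ir_ix_i]$. We have $\pi_i(s)\le r_is$, and $1/s\ge1/\theta-Y/\theta^2$ by convexity. By (5) and (14),
$$\frac{r(B)}B\ge\frac1\theta+\frac{\delta-\mathbb E_\mu[Y_+]}{\theta^2}-C\Big(w+\frac{\mathbb E_\mu[g]}L\Big)\ge\frac1\theta+\kappa\delta-Cw.$$
This proves (i).

On a regular instance, $\pi_i(s)\ge r_i(\theta-Y_-)$. So (5) and (14) also give $r(B)/B\le1/\theta+C(\delta+w)$. Substituting Lemma 6 into the two bounds proves (ii).

In (iii), all margins are nonnegative. By moving to margin $w$, arm 1 ensures $g_1\le w$ and therefore earns $U_1\gtrsim w$, by Lemma 1(a). Its equilibrium payoff is at least as large. Since $c_i\ge\theta r_i$ for all $i$, the budget constraint gives
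$$B\ge\theta\,r(B)+B\,\mathbb E_\mu[U_1]\ge\theta\,r(B)+\kappa wB.$$
This proves (iii). ∎

### D. Truthfulness

We now compare the equilibrium outcome with the outcome under truthful bids.

***Theorem 2:*** Fix a regular instance with $\Delta>0$. Under truthful bids, AUCB earns $B/\theta_K+O(B/\ln B)$, and arm $K$ can increase its total payoff by $\Theta(B)$ by overbidding.

*Proof:* Truthful bids give $s=\theta_K$ and $\pi_i(s)=r_i\theta_K$. Then (5) gives the stated reward and $U_K=O(1/L)$. If arm $K$ moves to margin $-\Delta/2$, then $s=\theta_K+\Delta/2$ and $g_K=0$. By Lemma 1(a), it earns $U_K\ge(b_K-c_K)x_K\gtrsim\Delta$. ∎

Theorem 1 of [1] states logarithmic regret against $B\sum_{i\le K}r_i/\sum_{i\le K}c_i$, the reward from paying the efficient arms their costs. When $\theta_1<\theta_K$, this benchmark exceeds $B/\theta_K$ by $\Omega(B)$, so that statement does not hold. The last step of Eq. (38) in [1] omits the linear term $BR^*(1/C^*-1/C^\star)$. In that paper's notation, our benchmark $V$ is $BR^*/C^\star$.

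Finally, the gain in Theorem 1 is out of reach for truthful mechanisms. Let all arms have the same mean $r$. Let $v(c)$ be the average of the $K$ smallest numbers $2c_i-c_{min}$, and let $\nu$ be the distribution on $[c_{min},c_{max}]^N$ with density proportional to $v(c)$.

***Theorem 3:*** Consider any mechanism that pulls at least $K$ distinct arms per round and is truthful, individually rational and budget feasible, all in expectation. It may be randomized and may know $r$. On average over $c\sim\nu$, its reward is smaller than that of AUCB by $\Omega(B^{2/3}\ln^{1/3}B)$, for any measurable choice of correlated equilibria.

*Proof:* Let $n_i(c)$ be the expected number of pulls of arm $i$ in the mechanism, and let $\mathbb E_0$ denote expectation over independent uniform costs. Myerson's identity [17] says that the expected payment to arm $i$ equals $\mathbb E_0[(2c_i-c_{min})n_i]$ plus its expected payoff at cost $c_{max}$. The latter is nonnegative. Since $n_i\le\frac1K\sum_kn_k$,
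$$B\ge\mathbb E_0\Big[\sum_i(2c_i-c_{min})n_i\Big]\ge\mathbb E_0\Big[v(c)\sum_in_i\Big].$$

Let $q$ be the $(K+1)$-th smallest cost. The fractional Vickrey rule buys $B/(Kq)$ pulls from each of the $K$ cheapest arms at price $q$. It is truthful, earns $V$, and makes both inequalities tight. Hence the mechanism's average reward under $\nu$ is at most $\mathbb E_\nu[V]$.

All these instances are regular, and $\mathbb E_\nu[\Delta^{1/3}]$ is a positive constant. Averaging Theorem 1(ii) completes the proof. ∎

This is consistent with the revelation principle, because an arm's equilibrium bid depends on its rivals' costs as well as its own.

### E. Individual Rationality and Computational Efficiency

Every price is at least $b_i\ge c_i$, so each arm has nonnegative payoff in every round of every equilibrium. The budget holds on every sample path. The player never computes an equilibrium and performs $O(N)$ operations per round.

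## VI. Conclusion

We have determined the order of the equilibrium regret of AUCB. Although the mechanism is far from truthful, strategic bidding costs the player at most $O(\sqrt{B\ln B})$ against the Vickrey auction with known rewards. On regular instances with a fixed positive gap, the winners' effort to avoid being displaced by exploration leaves the player ahead by order $B^{2/3}\ln^{1/3}B$.

The results are asymptotic, and we have not optimized the constants. They concern bids that are submitted once and are at least the costs, in equilibria that the arms know or have learned. Rebidding within a run, and Bayes–Nash equilibria with uncertainty about rivals, are not covered.
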